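# Moving the Points Instead of Growing the Block: Prefix-Free Modulation of Optimal Size for the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many codewords a prefix-free modulation code needs to come within $\varepsilon$ of the capacity of the real Gaussian channel, when both the signal points and the blocklength may be chosen freely. For signal-to-noise ratios $S$ bounded away from zero and small $\varepsilon$, the answer is $\Theta(\sqrt S\log(1/\varepsilon))$. This is the order that is needed even when the probabilities are unrestricted. It is attained at blocklength one, by an algorithm that fixes the code tree and then moves the points. If $\varepsilon\to0$ and $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)=o(\sqrt S)$, we also find the constant: the minimum number of codewords is $(1+o(1))\sqrt{S/8}\,\log_2(1/\varepsilon)$, and an explicit construction attains it.

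## I. Introduction

A transmitter can be shaped by parsing the data bits with a full prefix-free code and sending one signal point for each parsed word [1]–[3]. The modulator is then a single table. On the Gaussian channel, this table has to meet three requirements.

- R1. Because the data bits are fair, every probability must be a power of $1/2$.
- R2. The average power must not exceed $S$.
- R3. The mutual information per channel use must be within $\varepsilon$ of capacity.

The question is how many rows the table needs.

Böcherer and coauthors overcome R1 by coding over blocks. Geometric Huffman coding loses at most $1/k$ bit per symbol at blocklength $k$ [4]. Its cost constrained version ccGhc [5] reaches the capacity of a fixed constellation under R2 as $k\to\infty$, see also [6]. For $m$ points, the table has up to $m^k$ rows, so the $1/k$ bound leads to tables of size exponential in $1/\varepsilon$. Cho [7] constructs small tables numerically.

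Without R1, and with freely chosen points, far less is needed. Wu and Verdú [8] showed that Gauss quadrature approaches capacity exponentially fast in the number of points. Ma, Wu, and Yang [9] showed that the order $\sqrt S\ln(1/\varepsilon)$ is necessary and sufficient, for $S$ between a constant and a power of $1/\varepsilon$. These constellations depend on finely tuned probabilities. Spending one codeword on each binary digit of each probability, in the manner of Knuth and Yao [10], restores R1 but costs another logarithmic factor.

In this work, we show that R1 costs only a constant factor. In a high signal-to-noise regime, we determine the minimum table size up to a factor $1+o(1)$, and we show that block codes are strictly larger there. In contrast to [4]–[6], the signal points are part of the design, and this freedom replaces the long blocks.

Moving nodes while keeping their weights fixed is the idea behind the existence theorems for designs and quadratures in [11]–[13]. These concern equal weights or a fixed volume measure. Our density depends on $\varepsilon$ and spans many orders of magnitude, and we place the nodes by a contraction similar to those used in irregular sampling [14]. Our converse uses trigonometric moments, as does [9], and localizes them, as is done in [15] for the amplitude constrained channel.

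## II. Approach

### A. Problem Modelling

The channel is $Y=X+Z$, where $Z$ is real and standard Gaussian. Information is measured in nats, so the capacity is $C(S)=\frac12\ln(1+S)$. We write $\varphi_v$ for the centered Gaussian density of variance $v$. Frequencies are angular.

A *code* of size $N$ and blocklength $k$ consists of a probability mass function (pmf) with entries $d_i=2^{-\ell_i}$, $\ell_i\in\{0,1,2,\dots\}$, and of distinct points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^k$ with $\sum_i d_i\|\boldsymbol x_i\|^2\le kS$. Its *gap* is
$$\Delta=C(S)-\tfrac1k I(\boldsymbol X;\boldsymbol Y).$$
We denote by $N(S,\varepsilon)$ the smallest size of a code with $\Delta\le\varepsilon$, over all $k$.

Our code trees come from *bisection*. Given a positive probability density on an interval, we split the interval at its median and repeat this on the parts until a stopping rule is met. The final intervals $I_i$ are called *cells*. A cell at depth $\ell_i$ has mass $d_i=2^{-\ell_i}$, and the path to it is its codeword. It remains to choose one point inside each cell.

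### B. Dyadic Point Placement

The noise suppresses high frequencies. We therefore want the input to agree with a Gaussian at low frequencies. Set
$$P=2\max(S,1),\quad H=3\ln\tfrac1\varepsilon,\quad A=\sqrt{2PH},\quad \Omega=10\sqrt H,\quad h=\tfrac1{100\,\Omega}.$$
Regard $[-A,A)$ as a circle. Our target is the truncated Fourier series of the wrapped density $\varphi_P$,
$$p(x)=\frac1{2A}\sum_{|j|\le H}e^{-\pi^2j^2/(4H)}\,e^{\mathrm i\pi jx/A}.$$
It is positive for small $\varepsilon$, as we check below. Let $F(x)=\int_{-A}^xp$. Let $K$ be the de la Vallée Poussin kernel on the circle. Its frequency response is $1$ for $|\xi|\le\Omega$ and falls linearly to $0$ at $|\xi|=2\Omega$. For given cells and a displacement function $s$, define
$$x_i(s)=\frac1{d_i}\int_{I_i}(x+s(x))\,p(x)\,dx,\qquad F_s(x)=\sum_{x_i(s)\le x}d_i,\qquad u_s=s+\frac{F_s-F}{p}.$$

**Algorithm 1.**

1. Bisect $[-A,A]$ with respect to $p$, splitting an interval whenever it is wider than $h$.
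2. Set $s=0$. Repeat $\lceil H\rceil$ times: $s\leftarrow K*u_s$.
3. Scale the points $x_i(s)$ to average power $S$.

### C. Optimal Size

**Proposition 1.** *For every $S_0>0$ there are $c_1,c_2,\varepsilon_0>0$ such that, for all $S\ge S_0$ and $\varepsilon\le\varepsilon_0$,*
$$c_1\sqrt S\,\ln\tfrac1\varepsilon\;\le\;N(S,\varepsilon)\;\le\;c_2\sqrt S\,\ln\tfrac1\varepsilon .$$
*Algorithm 1 attains the upper bound with $k=1$.*

Thus, for every fixed $S$, the smallest gap achievable with at most $N$ codewords is $e^{-\Theta(N)}$. The new part of Proposition 1 is the upper bound. We have not optimized its constant, and the exact constant for fixed $S$ remains open. At high signal-to-noise ratio we have the following sharp result.

**Proposition 2.** *Let $\varepsilon\to0$ and $S\to\infty$ such that $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)=o(\sqrt S)$. Then*
$$N(S,\varepsilon)=(1+o(1))\sqrt{S/8}\;\log_2\tfrac1\varepsilon ,$$
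*and eventually every code of minimum size has $k=1$. For codes with $k=1$, the lower bound holds whenever $\varepsilon\to0$ and $S\to\infty$, at any relative speed.*

The base of the logarithm reflects R1. Requirement R3 caps the probability of a point, and a dyadic probability can be no larger than the cap rounded down to a power of two. On average, this rounding multiplies the number of points by $\int_0^12^y\,dy=\log_2e$.

Both propositions are proved in Section IV.

## III. Signaling at High Signal-to-Noise Ratio

We now describe the code that attains Proposition 2. Fix $\delta\in(0,1)$. In this section and in Section IV-C, we set
$$P=(1+\delta)S,\qquad H=(1+\delta)\ln\tfrac1\varepsilon,\qquad A=\sqrt{2PH},\qquad F(x)=\gamma\int_{-A}^x\varphi_P,$$
where $\gamma=1+O(e^{-H})$ is chosen so that $F(A)=1$.

### A. The Tree

Define a local bandwidth $W$ and a cap $\theta$ by
$$W(x)=\sqrt{(1+\delta)H-\frac{x^2}{2P}},\qquad \theta(x)=\frac{2\pi F'(\bar x)}{W(\bar x)},\qquad \bar x=\max(|x|,\sqrt P).$$
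Bisect $[-A,A]$ with respect to $F'$, splitting an interval whenever its mass exceeds the minimum of $\theta$ on it.

We will see that the cell masses do not increase away from the origin, and that they change only by halving. The places where they halve are called *steps*.

### B. The Points

By default, each cell gets its median, as in quantile constellations [16]. At a step, this would change the spacing abruptly, which the noise does not hide. We therefore let sibling points start almost together and separate slowly.

Let $b>0$ be a step from mass $d$ to mass $d/2$. Put $L=6\sqrt H\ln H$ and
$$\Lambda(t)=\frac1{1+e^{-\sinh t}},\qquad \beta(x)=\frac14\Lambda\Big(\frac{x-b-L}{3\sqrt H}\Big),\qquad M_\pm=\frac Fd\pm\beta .$$
We call $[b,b+2L]$ the *zone* of the step. Consider a cell whose left endpoint lies in the zone.

- If $F/d$ maps the cell to $[j,j+\frac12]$ with $j\in\mathbb Z$, its point solves $M_+(x)=j+\frac12$.
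- If $F/d$ maps the cell to $[j+\frac12,j+1]$, its point solves $M_-(x)=j+\frac12$.

Since $0<\beta<\frac14$, each point lies inside its own cell. Negative steps are treated symmetrically. Finally, all points are scaled to average power $S$.

This modification adds no codewords. It also leaves the local average density unchanged, because
$$\tfrac d2\,(M_+'+M_-')=F'. \tag{1}$$

## IV. Analysis

Subsection A gives two lemmas on inputs whose output is nearly Gaussian. Subsections B and C prove the two propositions.

### A. Output Geometry

Fix a reference power $P$ and let $\rho=P/(1+P)$. For a pmf $(d_i)$ on real points $x_i$, with output density $q$, define
$$D_P=\mathrm D(q\|\varphi_{1+P}),\qquad m_i=\frac{d_i}{\varphi_P(x_i)},\qquad \nu=\sum_im_i\delta_{x_i},\qquad G=\nu*\varphi_\rho .$$

**Lemma 1.**

*(a) We have $q(y)=\varphi_{1+P}(y)\,G(\rho y)$ and*
$$\int\varphi_{\rho P}\,(\sqrt G-1)^2\;\le\; D_P\;\le\;\int\varphi_{\rho P}\,(G-1)^2 .$$

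*(b) If a code has gap at most $\varepsilon$, then one of its $k$ marginals has $D_S\le\varepsilon$.*

*(c) If $D_P\le\varepsilon$ for some $P$, and $\sum_i d_ix_i^2\ge S$, then scaling the points to power $S$ gives a gap of at most $\varepsilon$.*

*Proof.* (a) Use $\varphi_P(x)\varphi_1(y-x)=\varphi_{1+P}(y)\varphi_\rho(x-\rho y)$. The inequalities are the usual Hellinger and $\chi^2$ bounds, written in the variable $z=\rho y$.

(b) Writing $I(\boldsymbol X;\boldsymbol Y)$ as a difference of differential entropies gives
$$k\Delta=\mathrm D\big(q\,\|\,\varphi_{1+S}^{\otimes k}\big)+\frac{kS-\mathbb E\|\boldsymbol X\|^2}{2(1+S)}. \tag{2}$$
The divergence from a product density is at least the sum of the marginal divergences.

(c) The scale factor satisfies $c\le1$. The output $cX+Z$ has the law of $c(X+Z)+\sqrt{1-c^2}\,Z'$, with $Z'$ an independent copy of $Z$. By data processing, it is within divergence $\varepsilon$ of some centered Gaussian. The closest centered Gaussian is $\varphi_{1+S}$, which has the same second moment. Now apply (2). ∎

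The next lemma says that $\nu$ has about unit mass per length and that it has no heavy atoms.

**Lemma 2.** *Fix $0<t<S_0$ and $0<\delta<1$. Let $P=S\ge S_0$ and $D_S\le e^{-E}$. Put*
$$V=\rho(S-t),\qquad \kappa=\rho\,\frac{1+t}t,\qquad B(u)=\sqrt{\frac{1-\delta}\kappa\Big(E-\frac{u^2}{2V}\Big)} .$$
*There is a set $U$, obtained from the interval $|u|\le(1-\delta)\sqrt{2VE}$ by removing measure at most $\sqrt{2\pi V}$, with the following property. Let $J_u=[u-\frac\tau2,u+\frac\tau2]$. If $\tau\to0$ and $\tau\sqrt E\to\infty$, then*
$$\nu(J_u)\ge(1-o(1))\,\tau,\qquad m_i\le(1+o(1))\frac{2\pi}{B(u)}\quad\text{for }x_i\in J_u, \tag{3}$$
*uniformly in $u\in U$, in $S$, and in the pmf.*

*Proof.* Put $v=\rho t$, $a(u)=E-u^2/(2V)$, and
$$T(u)=\int\varphi_v(z-u)\big(\sqrt{G(z)}-1\big)^2dz .$$
Since $V+v=\rho S$, Lemma 1(a) gives $\int\varphi_VT\le e^{-E}$. Remove all $u$ with $T(u)>e^{-a(u)}$. At these points $\varphi_VT>e^{-E}/\sqrt{2\pi V}$, so their measure is at most $\sqrt{2\pi V}$.

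Fix $u\in U$. Then $a(u)\ge\delta E$, and $B=B(u)$ lies between two constant multiples of $\sqrt E$. Let $g(x)=\varphi_{v+\rho}(x-u)$. A Gaussian integral shows that
$$\int\varphi_\rho(x-z)\,\varphi_v(z-u)\,e^{\mathrm i\xi(1+1/t)(z-u)}dz=e^{-\kappa\xi^2/2}\,g(x)\,e^{\mathrm i\xi(x-u)} .$$
Integrate this against $d\nu-dx$. Using $|G-1|\le2|\sqrt G-1|+(\sqrt G-1)^2$ and the Cauchy–Schwarz inequality, we get for $|\xi|\le B$
$$\Big|\int g(x)\,e^{\mathrm i\xi x}(d\nu-dx)\Big|\le e^{\kappa\xi^2/2}\big(2\sqrt{T(u)}+T(u)\big)\le3e^{-\delta^2E/2}. \tag{4}$$

We now use Selberg's functions [17]. For every compact interval $J$, there are continuous integrable functions $\psi_-\le1_J\le\psi_+$ with frequencies in $[-B,B]$ and $\int|\psi_\pm-1_J|=2\pi/B$. If $J$ is a single point, $\psi_+$ is a Fejér kernel. For $|J|\le1$, their Fourier transforms have $L^1$ norm $O(B)$. Fourier inversion and (4) therefore give
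$$\Big|\int_Jg\,d\nu-\int_Jg\,dx\Big|\le\frac{2\pi}B\,g(u)+O\big(Be^{-\delta^2E/2}\big).$$
On $J_u$ we have $g=(1+o(1))g(u)$, and $g(u)$ is bounded away from zero. Taking $J=J_u$ and $J=\{x_i\}$ proves (3). ∎

### B. Proof of Proposition 1

*1) Smaller codes do not exist.* Take the marginal given by Lemma 1(b). It has at most $N$ points. Apply Lemma 2 with $E=\ln(1/\varepsilon)$, $t=S_0/2$, $\delta=\frac12$, and $\tau=E^{-1/4}$.

Let $n(u)$ be the number of points in $J_u$, so that $\int n(u)\,du\le\tau N$. By (3), $n(u)\ge(1-o(1))\tau B(u)/(2\pi)$ on $U$. The measure of $U$ is of order $\sqrt{SE}$, and $B(u)$ is of order $\sqrt E$. Hence $N\ge c_1\sqrt S\,E$.

*2) The target and the cells.* For the rest of this subsection, the parameters are those of Section II-B, $H$ is large, and all constants are absolute. Write $f^\circ(x)=\sum_nf(x+2An)$. For $|x|\le A$,
$$\varphi_P(x+2An)\le\varphi_P(x)\,e^{-4H(n^2-|n|)} .$$
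Hence $\varphi_P\le\varphi_P^\circ\le(3+o(1))\varphi_P$ and $|(\varphi_P^\circ)'|\le(7+o(1))(A/P)\,\varphi_P$.

Because $\pi^2/4>2$, truncating the Fourier series changes $\varphi_P^\circ$ and its derivative by $O(e^{-2H}/A)$. This is $o(\varphi_P)$ on $[-A,A]$. Since $A/P\le\sqrt H$, we obtain
$$(1-o(1))\varphi_P\le p\le4\varphi_P,\qquad |p'|\le\Omega p,\qquad \|p-\varphi_P^\circ\|_1=O(e^{-2H}). \tag{5}$$
The frequencies of $p$ are at most $\pi H/A\le\Omega/2$.

By (5), $p$ varies by a factor of at most $e^{0.01}$ over length $h$. The parent of a cell is wider than $h$ and has twice the mass of the cell. Every cell therefore has width between $h/3$ and $h$, and
$$N\le6A/h=O(\sqrt P\,H).$$
Moreover, the centroid $x_i(0)$ is more than $h/7$ away from both ends of $I_i$.

*3) The iteration converges.* The kernel $K$ is twice one Fejér kernel minus another, so $\|K\|_1\le3$. Bernstein's inequality gives $\|K'\|_1\le6\Omega$.

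Suppose a function $u$ satisfies $\int_{I_i}up=0$ and $\int_{I_i}|u|p\le\alpha d_i$ for all $i$. Write $K(z-x)u(x)$ as the product of $K(z-x)/p(x)$ and $u(x)p(x)$, and bound the oscillation of the first factor on each cell. This gives
$$|(K*u)(z)|\le\sum_i\alpha d_i\int_{I_i}\frac{|K'(z-x)|+\Omega|K(z-x)|}{p(x)}\,dx\le9e^{0.01}\,\Omega h\,\alpha\le\frac\alpha{10}. \tag{6}$$

Now let $s$ and $s'$ be continuous with sup norm at most $h/8$. Then every point lies inside its own cell, so $F_s-F$ vanishes at the cell boundaries. Integration by parts gives
$$\int_{I_i}(F_s-F)=-d_i\big(x_i(s)-x_i(0)\big)=-\int_{I_i}sp .$$
Thus $\int_{I_i}u_sp=0$. We also have
$$\int_{I_i}|u_0|\,p\le hd_i,\qquad \int_{I_i}|u_s-u_{s'}|\,p\le2d_i\|s-s'\|_\infty .$$
By (6), the map $s\mapsto K*u_s$ sends $0$ to a function of norm at most $h/10$, and its Lipschitz constant is at most $1/5$. It is therefore a contraction of the ball of radius $h/8$ into itself. Let $s^*$ be its fixed point. The points found in Step 2 are within $5^{-H}\le e^{-H}$ of the points $x_i(s^*)$.

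Let $f$ be a trigonometric polynomial on the circle with frequencies at most $\Omega/2$. Then $f'p$ has frequencies at most $\Omega$, so $K$ reproduces it. As $K$ is even, $s^*=K*u_{s^*}$ implies $\int s^*f'p=\int u_{s^*}f'p$. This says $\int(F_{s^*}-F)f'=0$, that is,
$$\sum_id_i\,f\big(x_i(s^*)\big)=\int fp . \tag{7}$$

*4) The gap is small.* Let $q$ be the output density of the points found in Step 2, and let $r=\varphi_{1+P}$. Each point lies in its cell, so $m_i\le5|I_i|$ by (5). Hence $G=O(1)$. By Lemma 1(a), $q=O(r)$ and
$$D_P\le\int\frac{(q-r)^2}r=O(\|q-r\|_1).$$

Let $g$ be $\varphi_1$ passed through the filter whose response is $1$ up to frequency $\Omega/4$ and falls linearly to $0$ at $\Omega/2$. The inequality $\|w\|_1\le\|\hat w\|_2+\|\hat w'\|_2$ gives $\|\varphi_1-g\|_1=O(e^{-H})$.

By (7), the input at the fixed point and the density $p$ have the same convolution with $g^\circ$. Moving the points by at most $e^{-H}$ changes the output by $O(e^{-H})$ in $L^1$. Together with (5), this shows $\|q^\circ-r^\circ\|_1=O(e^{-H})$ on the circle. Unwrapping and using $q=O(r)$,
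$$\|q-r\|_1\le\|q^\circ-r^\circ\|_1+2\int_{|y|>A}(q+r)=O(e^{-H/2}).$$
Therefore $D_P=O(\varepsilon^{3/2})$, which is at most $\varepsilon$ for small $\varepsilon$.

By (5), and because the cells have width at most $h$, the power before scaling is at least $(1-o(1))P\ge S$. Lemma 1(c) completes the proof. ∎

*Remark.* The proof is unchanged if the points are rounded to multiples of $e^{-H}$ before Step 3. The code is then a dyadic pmf on a uniformly spaced constellation, most of whose points are unused. For $S\ge1$, a converter with $O(\log(S/\varepsilon))$ bits of resolution suffices.

### C. Proof of Proposition 2

Write $\{y\}$ for the fractional part of $y$. Let $f$ be continuous and $g$ continuously differentiable on a compact interval. As $\lambda\to\infty$, uniformly in $c\in\mathbb R$,
$$\int f(w)\,2^{\{c-\lambda w^2+g(w)\}}\,dw\;\longrightarrow\;\log_2e\int f(w)\,dw. \tag{8}$$
To see this, discard a small neighborhood of $0$ and cut the rest into short intervals. On each of them, the derivative of the phase is large and nearly constant in ratio. The fractional part is thus nearly uniform there, and $\int_0^12^y\,dy=\log_2e$.

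*1) Lower bound.* Let $E=\ln(1/\varepsilon)$. A code with $k\ge2$ and gap at most $\varepsilon$ has
$$N\ge e^{I(\boldsymbol X;\boldsymbol Y)}\ge e^{k(C(S)-\varepsilon)}\ge(1+S)e^{-2\varepsilon}.$$
When $E=o(\sqrt S)$, this is of larger order than $\sqrt S\,E$.

Now let $k=1$, and let $E,S\to\infty$ in any way. Fix $t$ and $\delta$, and apply Lemma 2 with $\tau=\min(E,S)^{1/4}/\sqrt E$. Since $\tau\sqrt{E/S}\to0$, we have $\varphi_S=(1+o(1))\varphi_S(u)$ on $J_u$ for $u\in U$. By (3), the points in $J_u$ have total probability at least $(1-o(1))\tau\varphi_S(u)$. Each of them eventually has probability at most
$$\eta(u)=(1+\delta)\,\frac{2\pi\varphi_S(u)}{B(u)} .$$
Being a power of two, each probability is in fact at most $\eta(u)\,2^{-\{\log_2\eta(u)\}}$. Counting the points in $J_u$ and integrating over $u$ gives
$$N\ge\frac{1-o(1)}{2\pi(1+\delta)}\int_UB(u)\,2^{\{\log_2\eta(u)\}}\,du .$$
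Restoring the set removed in Lemma 2 changes the integral by $O(\sqrt{SE})$.

Substitute $u=\sqrt{2VE}\,w$. Then
$$\log_2\eta=c-\tfrac VS\,Ew^2\log_2e-\tfrac12\log_2(1-w^2),$$
with $c$ independent of $w$. Since $V/S\to1$ and $\kappa\to(1+t)/t$, (8) yields
$$\liminf\frac N{\sqrt S\,E}\ge\frac{\log_2e}{2\pi(1+\delta)}\sqrt{\frac{2(1-\delta)t}{1+t}}\int_{-(1-\delta)}^{1-\delta}\sqrt{1-w^2}\,dw .$$
As $\delta\to0$ and $t\to\infty$, the right-hand side tends to $\log_2e/\sqrt8$.

*2) The cells of Section III.* From now on, $\delta$ is fixed, $H\to\infty$, and $H\ln H=o(\sqrt P)$. Constants may depend on $\delta$. On $[-A,A]$, the cap $\theta$ is even and nonincreasing in $|x|$, and
$$\sqrt{\delta H}\le W\le\sqrt{2H},\qquad \frac W{2\pi}\le\frac{F'}\theta\le W. \tag{9}$$
The logarithmic derivatives of $F'$ and $\theta$ are $O(\sqrt{H/P})$. Both functions therefore change by a factor $1+o(1)$ over distances $O(L)$.

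By (9), a cell has width $O(H^{-1/2})$. Its parent has twice its mass, so the same holds for the parent. The parent was split and the cell was not. Hence the mass $d$ of the cell containing $x$ satisfies
$$(1-o(1))\,\theta(x)/2\le d\le\theta(x). \tag{10}$$

The masses do not increase outward. Suppose, to the contrary, that a cell $I$ is lighter than a cell $I'$ farther out on the same side. The parent of $I$ is then no heavier than $I'$, so it is disjoint from $I'$ and closer to the origin. By the monotonicity of $\theta$, it would not have been split.

By (10), at a step $b$ the mass falls from some $d$ to $d/2$, and $\theta(b)=(1+o(1))d$. Consecutive steps on one side are thus at least a constant times $\sqrt{P/H}$ apart, which is of larger order than $L$. There are no steps with $|b|<\sqrt P-1$, because $\theta$ is constant on $[-\sqrt P,\sqrt P]$.

Finally, $m_i=(1+o(1))|I_i|$. So $\nu$ gives bounded mass to every unit interval, and $G=O(1)$.

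*3) The likelihood ratio is close to one.* Let $R=3\sqrt H$. We show that, uniformly for $|z|\le A-R-3$,
$$|G(z)-1|\le e^{-W(z)^2/2+o(H)}. \tag{11}$$
By symmetry, let $z\ge0$. Errors of size $O(e^{-H})$ are harmless, because $W^2/2\le H$. Put $f(x)=\varphi_\rho(x-z)/F'(x)$, so that $G(z)=\gamma\sum_id_if(x_i)$. Points farther than $R-2$ from $z$ contribute $O(e^{-4H})$.

At most one zone is within distance $2R$ of $z$. If there is one, let $d$, $\beta$, and $M_\pm$ be those of its step. Otherwise, let $d$ be the common mass of the cells near $z$, and set $\beta=0$ and $M_\pm=F/d$.

Near $z$, we compare our input with the *ideal input*, which puts mass $d/2$ on every solution of $M_+\in\mathbb Z+\frac12$ and on every solution of $M_-\in\mathbb Z+\frac12$. If there is no zone, the two agree. If there is one, they agree on the modified cells. To the left of the zone, $\beta\le e^{-H^2/3}$, so each ideal pair is within this distance of the median of a cell of mass $d$. To the right of the zone, $\frac14-\beta\le e^{-H^2/3}$, so each ideal point is within this distance of the median of a cell of mass $d/2$. There are $O(H)$ points near $z$, and $d\cdot f$ has bounded derivative there. We may thus pass to the ideal input.

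The function $\Lambda$ has no poles in $|\mathrm{Im}\,t|\le1$. Indeed, $\sinh t$ is purely imaginary there only if $\mathrm{Re}\,t=0$, and then $|\sinh t|<\pi$. As $\mathrm{Re}\,t\to\pm\infty$, $\Lambda$ tends uniformly to $1$ or $0$. So $\Lambda$ is bounded on this strip, and $\Lambda'$ is bounded on $|\mathrm{Im}\,t|\le\frac12$.

Consider the rectangle $|\mathrm{Re}\,x-z|\le R+1$, $|\mathrm{Im}\,x|\le W(z)$. On it, $\beta'=O(H^{-1/2})$. Also $F'(x)=(1+o(1))F'(z)$, because $|x^2-z^2|/P=O(H/\sqrt P)$. Let $M$ be either $M_+$ or $M_-$. By (9) and (10), we have on the rectangle
$$M'=(1+o(1))\,n_0,\qquad n_0:=\frac{F'(z)}d\ge(1-o(1))\frac{W(z)}{2\pi}. \tag{12}$$
In particular, $\mathrm{Im}\,M(x)=(1+o(1))\,n_0\,\mathrm{Im}\,x$, so $M$ is real only on the real axis.

We now use the contour argument for the trapezoidal rule [18]. Choose real $a_\pm$ within distance $1$ of $z\pm R$ such that $M(a_\pm)$ are integers. Let $\Gamma$ run from $a_-$ up to height $W(z)$, across, and down to $a_+$. The function $M'/(1+e^{-2\pi\mathrm iM})$ has residue $1/(2\pi\mathrm i)$ wherever $M\in\mathbb Z+\frac12$. The residue theorem gives
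$$\sum_{\substack{a_-<x<a_+\\ M(x)\in\mathbb Z+1/2}}f(x)=\int_{a_-}^{a_+}fM'\,dx-2\,\mathrm{Re}\int_\Gamma\frac{fM'}{1+e^{-2\pi\mathrm iM}}\,dx. \tag{13}$$
On $\Gamma$, we have $d\,|fM'|\le2|\varphi_\rho(x-z)|$. We bound the last integral, multiplied by $d$.

- *Horizontal side.* The integral of $|\varphi_\rho(x-z)|$ is at most $e^{W(z)^2/(2\rho)}$. By (12), the denominator has modulus at least $e^{(1-o(1))W(z)^2}$. Since $\rho\to1$, this side contributes at most $e^{-W(z)^2/2+o(H)}$.
- *Vertical sides.* Here $|\varphi_\rho(x-z)|\le e^{-3H}$, and the denominator has modulus at least $1$. Indeed, if $n_0\,\mathrm{Im}\,x\le\frac18$, then $M$ is within $\frac14$ of an integer, so $e^{-2\pi\mathrm iM}$ has nonnegative real part. Otherwise $|e^{-2\pi\mathrm iM}|\ge2$.

Add (13) for $M_+$ and $M_-$, each with weight $d/2$. The endpoints $a_\pm$ differ in the two cases, but the integrands are $O(e^{-4H})$ there. By (1), the main terms add up to
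$$\int_{z-R}^{z+R} fF'\,dx+O(e^{-4H})=1+O(e^{-4H}).$$
Since $\gamma=1+O(e^{-H})$, this proves (11).

*4) Gap and size.* We insert (11) into Lemma 1(a), using $\varphi_{\rho P}(z)\le e^{-z^2/(2P)}/\sqrt{2\pi\rho P}$. The range $|z|\le A-R-3$ contributes at most $e^{-(1+\delta)H+o(H)}$. Outside it, $G=O(1)$, and the Gaussian tail is $e^{-H+o(H)}$. Hence $D_P\le e^{-H+o(H)}$, which is eventually at most $\varepsilon$.

Every point lies in its cell, so the power before scaling is $(1+o(1))P\ge S$. By Lemma 1(c), the gap is at most $\varepsilon$.

It remains to count the cells. If $d(x)$ is the mass of the cell containing $x$, then $N=\int_{-A}^AF'(x)/d(x)\,dx$. By (10), $d(x)$ is eventually at least $(1-\delta)\theta(x)$ rounded down to a power of two. The range $|x|\le\sqrt P$ contains $O(\sqrt{PH})$ cells. Elsewhere $F'/\theta=W/(2\pi)$. Substituting $x=Aw$ and applying (8), we get
$$N\le(1+o(1))\,\frac{\sqrt{2P}\,H\log_2e}{2\pi(1-\delta)}\int_{-1}^1\sqrt{1+\delta-w^2}\,dw .$$
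Letting $\delta\to0$ gives $N(S,\varepsilon)\le(1+o(1))\sqrt{S/8}\,\log_2(1/\varepsilon)$. Together with part 1), this proves Proposition 2. ∎
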